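# Large p Small n: Which Generalized Inverses Keep Hotelling's Theorem Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract** When a normal sample of size $n$ has $p\ge n$ variables, Hotelling's statistic must be built on a generalized inverse of the sample covariance matrix $S$. We ask which generalized inverses make its law free of the unknown covariance, at finite $n$ and $p$. No continuous one does, and the only possible law is a multiple of $F(n-1,1)$. Among the positive semi-definite inverses of rank $n-1$ whose kernel depends only on the image of $S$, and does so rationally, we give the complete answer: the exact ones are obtained by averaging the Cramer rules of alternating forms. Exactly one of them is unaffected by the order and the units of the variables. In the same class, for $n\ge3$, we also find all the inverses that remain exact for hypotheses with several degrees of freedom.

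**Key words:** Generalized inverse, Pivotal quantity, Cauchy distribution, Functional data analysis.

## 1 Introduction

In many data sets, from gene expression panels to finely sampled curves, the number $p$ of variables exceeds the number $n$ of sample units. The sample covariance matrix $S$ is then singular. Hotelling's $T^2$, whose law does not involve the unknown covariance $\Sigma$, is no longer defined.

Secchi, Stamm and Vantini (2010) replace $S^{-1}$ with the Moore-Penrose inverse $S^+$. Their confidence region for the mean is a cylinder, with an ellipsoidal base in $Im(S)$ and generators orthogonal to $Im(S)$. Its level is justified as $p\to\infty$, under assumptions on $\Sigma$. Orthogonality, however, is only one of many choices. We ask whether the cylinder can be tilted so that its level is exact for every $\Sigma$, and in how many ways.

Other exact procedures are known. One may keep fewer than $n$ linear combinations of the variables, chosen independently of the data (Lopes et al., 2011). The tests of Läuter et al. (1998) choose the combinations from the data, but the choice changes with the hypothesized mean. Thulin (2014) and Pini et al. (2018) calibrate statistics of Hotelling's type by permutation. To our knowledge, the problem of finding all the generalized inverses that give a pivot has not been studied.

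We solve it within a class, the rational image-based inverses, that contains the Moore-Penrose inverse for every inner product and the inverses given by $n-1$ fixed linear combinations. That the inverses in our list are exact follows quickly from a theorem of Pillai and Meng (2016). The main contribution is the proof that the class contains no others.

Section 2 recalls the known results. Section 3 states the new ones and derives a confidence region and a test. Section 4 applies them to Gaussian curves. The proofs for Section 3 are in the Appendix.

## 2 Exact Inference for the Mean: State of the Art

Throughout, $\Sigma$ is positive definite and we assume that:

(i) $x\sim N_p(0,\Sigma)$;

(ii) $W=YY'$, where the columns $y_1,\dots,y_m$ of $Y$ are iid $N_p(0,\Sigma)$;

(iii) $x$ and $Y$ are independent.

For a sample of size $n=m+1$ with mean $\mu$, these hold with $x=\sqrt n(\bar X-\mu)$ and $W=(n-1)S$.

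**Theorem 1 (Hotelling's Theorem).** *Under (i)–(iii), for $m\ge p$,*
$$\frac{m-p+1}{p}\,x'W^{-1}x\sim F(p,m-p+1).$$

A proof is in Anderson (2003). For $p>m$, Srivastava (2007) gives the law of $x'W^+x$ when $\Sigma\propto I$. Secchi et al. (2010, 2013) show, under regularity assumptions on the sequence of covariances, that $\{(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2\}\,x'W^+x$ tends in law to $\chi^2(m)$ as $p\to\infty$.

We also need the following result. It was conjectured by Drton and Xiao (2016) and proved by Pillai and Meng (2016, Theorems 1.1 and 2.2).

**Theorem 2 (Pillai-Meng Theorem).** *Let $\phi(y)=\sum_{j=1}^r w_jv_j/(v_j'y)$, with $v_j\ne0$, $w_j\ge0$ and $\sum w_j=1$. If $x,y$ are iid $N_p(0,\Sigma)$, then $\phi(y)'x$ is standard Cauchy and $\{\phi(y)'\Sigma\phi(y)\}^{-1}\sim\chi^2(1)$.*

Liu (2026) studies a spherical form of this identity and its extension to infinite sums. Two earlier characterizations are close in spirit to ours. Letac (1977) finds the functions of one variable that preserve the Cauchy family. Tamano (2026) finds the polynomials of a covariance matrix whose ratio of sample to population value is a pivot; there too, a few moments decide the matter.

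## 3 Exact Inference for the Mean of Large p Small n Data

From now on $p>m\ge1$ and $n=m+1$. A *generalized inverse* is a measurable map $W\mapsto W^-$, defined for almost every positive semi-definite $W$ of rank $m$, with $W^-$ symmetric and $WW^-W=W$. It is *exact* if the law of $T=x'W^-x$ is the same for all $\Sigma$.

**Proposition 1.** *If a generalized inverse is exact, then $T/m\sim F(m,1)$. A generalized inverse that is bounded on compact sets of rank $m$ matrices, in particular a continuous one, is never exact.*

We call a generalized inverse *image-based* if it equals $\pi_E'W^+\pi_E$, where $\pi_E$ is a projection onto $E=Im(W)$, possibly oblique, that depends only on $E$. Writing $\pi_E=YL(Y)$, this means that
$$W^-=L(Y)'L(Y),\qquad L(Y)Y=I_m,\qquad L(YA)=A^{-1}L(Y)\quad(A\in GL_m).\tag{1}$$
It is *rational* if the entries of $L$ are rational functions of $Y$. The Moore-Penrose inverse corresponds to $L=(Y'Y)^{-1}Y'$.

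For a function $f(Y)$, let $\nabla f$ be the $m\times p$ matrix such that the derivative of $f$ in the direction $xa'$ is $a'(\nabla f)x$. An *alternating form* is a polynomial $\omega$ with $\omega(YA)=\det(A)\,\omega(Y)$. Equivalently, it is a linear combination of the minors $\det Y_J$, where $J$ runs over the sets of $m$ rows. If $\omega\neq0$, then $L_\omega=\nabla\omega/\omega$ satisfies (1). It is a Cramer rule:
$$(L_\omega(Y)x)_k=\frac{\omega(y_1,\dots,y_{k-1},x,y_{k+1},\dots,y_m)}{\omega(y_1,\dots,y_m)}.\tag{2}$$

**Theorem 3 (Exact Hotelling's Theorem).** *Assume (i)–(iii). For an image-based inverse the following are equivalent:*

*(a) the expectation of $1/(1+T)$ is the same for all $\Sigma$;*

*(b) $T/m\sim F(m,1)$ for all $\Sigma$.*

*If the inverse is also rational, they are equivalent to:*

*(c) there are pairwise non-proportional real alternating forms $\omega_1,\dots,\omega_r$ and weights $w_j>0$, with $\sum w_j=1$, such that*
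$$L=\sum_{j=1}^r w_jL_{\omega_j}.\tag{3}$$

Let $I_J$ be the matrix that selects the rows in $J$. Jacobi's formula for least squares (see Ben-Tal and Teboulle, 1990) writes the Moore-Penrose rule as the average of the matrices $Y_J^{-1}I_J$, with weights proportional to $(\det Y_J)^2$. With equal weights instead, (1) gives
$$W^\sharp=GWG,\qquad G=\binom pm^{-1}\sum_J I_J'W_{JJ}^{-1}I_J .$$

**Corollary 1 (Exact Hotelling's Corollary).** *Assume that (i') $X_1,\dots,X_n$ are iid $N_p(\mu,\Sigma)$. Then, for $p\ge n\ge2$,*
$$\frac n{(n-1)^2}(\bar X-\mu)'S^\sharp(\bar X-\mu)\sim F(n-1,1).$$
*Moreover, $S^\sharp$ is the only exact rational image-based inverse whose statistic is invariant under permutations and positive rescalings of the variables.*

In the multivariate analysis of variance, $x$ is replaced by a matrix with $q$ columns. Far fewer inverses are then exact.

**Theorem 4 (Several Degrees of Freedom).** *Let $m\ge2$ and $q\ge2$. Let $U$ be independent of $Y$, with $q$ iid $N_p(0,\Sigma)$ columns. For a rational image-based inverse, the law of $U'W^-U$ is the same for all $\Sigma$ if and only if*
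$$L(Y)=\sum_{j=1}^r w_j(R_jY)^{-1}R_j,$$
*where $w_j>0$, $\sum w_j=1$, and the $R_j$ are $m\times p$ matrices of rank $m$ whose row spaces either contain a common subspace of dimension $m-1$ or lie in a common subspace of dimension $m+1$.*

In particular, if $m\ge2$ and $p\ge m+2$, the exactness of $W^\sharp$ holds for $q=1$ only.

Let $F_\gamma$ be the $\gamma$-quantile of $F(n-1,1)$. Corollary 1 gives a **Confidence Region** of level exactly $\gamma$:
$$\Big\{\nu\in\mathbb R^p:\ \frac n{(n-1)^2}(\bar X-\nu)'S^\sharp(\bar X-\nu)\le F_\gamma\Big\}.\tag{4}$$
The associated **Hypothesis Test** rejects $\mu=\mu_0$ when $\mu_0$ lies outside (4). Along every ray from $\mu_0$ its power is non-decreasing and tends to one (see A.4). If $\binom pm$ is too large, one may average over any collection of sets $J$ chosen independently of the data, and the level stays exact.

The law $F(n-1,1)$ has a heavy tail, and we make no claim of optimal power. By Proposition 1, no exact generalized inverse avoids this tail.

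Neither restriction in the classification can be dropped.

- *Rationality.* Use $L_{\omega_1}$ when $\omega_1(Y)\omega_2(Y)>0$ and $L_{\omega_2}$ otherwise. Given $y_2,\dots,y_m$, the two forms are linear in the first column, and after standardization they are exchangeable. So $(Lx)_1$ has the same Cauchy law as $(L_{\omega_1}x)_1$, which implies exactness (see A.2).
- *Dependence on the image only.* For $m=2$, compute the classical statistic on variable 1 and on variable 2 plus $W_{11}$ times variable 3. Given the first row of $(Y,x)$, the new row is a multiple of it plus a spherical normal vector. The statistic depends only on the span of the two rows, so it is exact.

We do not classify the exact inverses of these two wider kinds.

## 4 An Application to Gaussian Curves

For functional data, Secchi et al. (2010) refine the grid until the statistic stabilizes, and then use the limit law in $p$. The rules (3) give a statistic that stabilizes and has a known law at every stage.

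Let $X_1,\dots,X_n$ be iid Gaussian curves with mean function $\mu$. Let $x=\sqrt n(\bar X-\mu)$, and let $y_1,\dots,y_{n-1}$ be orthonormal contrasts of the curves. Take sets $J_1,J_2,\dots$ of $n-1$ abscissas, on each of which the covariance is non-singular. For Brownian motion, any distinct positive times will do. The vector $\beta_k=Y_{J_k}^{-1}x_{J_k}$ holds the coefficients of the combination of $y_1,\dots,y_{n-1}$ that interpolates $x$ on $J_k$.

**Corollary 2.** *Let $w_k>0$ and $\sum\sqrt{w_k}<\infty$, and put*
$$T_N=\Big|\sum_{k\le N}w_k\beta_k\Big|^2\Big/\Big(\sum_{k\le N}w_k\Big)^2 .$$
*Then $T_N$ converges almost surely to a limit $T_\infty$, and $T_N/(n-1)\sim F(n-1,1)$ for every $N\le\infty$.*

*Proof.* For finite $N$, the proof of (c)⇒(b) in A.2 applies, since it only needs the denominators in (2) to have positive conditional variance. Each $\beta_k$ is standard multivariate Cauchy, so $\sum_k\mathbb E|w_k\beta_k|^{1/2}<\infty$. Hence $\sum w_k\beta_k$ converges absolutely almost surely, and the law passes to the limit. ∎

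Applied to increments of the curves, the same construction gives an exact test for the constancy of the mean. This is the hypothesis that Secchi et al. (2010) examine for carotid radii; we have not reanalysed those data.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We treat $q\ge1$ columns at once. Let $O$ be Haar distributed on $O(p)$, and let $Z_1,Z_2,V_1,V_2$ be independent standard normal matrices, with $Z_1$ of size $m\times m$. Put
$$Y_\varepsilon=O\binom{Z_1}{\varepsilon Z_2},\qquad U_\varepsilon=O\binom{V_1}{\varepsilon V_2}.$$
Given $O$, these follow our model with a positive definite covariance.

The matrix $Y_\varepsilon$ is a uniform orthonormal frame times the independent square root of $Z_1'Z_1+\varepsilon^2Z_2'Z_2$. Since $Z_1'Z_1$ has a density, the law of $Y_\varepsilon$ converges in total variation, as $\varepsilon\to0$, to an absolutely continuous law. Thus $W_\varepsilon^-$ is bounded in probability. Also $U_\varepsilon=Y_\varepsilon Z_1^{-1}V_1+O_P(\varepsilon)$ and $Y_\varepsilon'W_\varepsilon^-Y_\varepsilon=I$. Therefore
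$$U_\varepsilon'W_\varepsilon^-U_\varepsilon\longrightarrow V_1'(Z_1Z_1')^{-1}V_1\quad\text{in probability}.\tag{5}$$
A law that is free of $\Sigma$ must be the law of this limit. For $q=1$, Theorem 1 gives the first claim.

Write $B=(Y,x)$ and regard $T$ as a function of $B$. The statistic $BB'$ is complete, by uniqueness of Laplace transforms. So if $h$ is bounded and $\mathbb E\,h(T)=c$ for all $\Sigma$, then
$$\int_{O(n)}h(T(BO))\,dO=c\quad\text{for almost every }B.\tag{6}$$
For an exact inverse, apply this to the indicators of $\{T>k\}$, $k\in\mathbb N$. It shows that $T$ is unbounded on almost every orbit $\{BO\}$. The orbits are compact, and $W$ has rank $m$ throughout an orbit when $B$ has rank $n$. This gives the second claim. ∎

### A.2 Proof of Theorem 3: reduction to lines

Put $\beta=L(Y)x$, so that $T=|\beta|^2$. By (1), $\beta$ is spherically distributed. If $|\beta_1|$ is distributed as the modulus of a standard Cauchy variable, then $\beta$ has characteristic function $e^{-|t|}$. It is then a standard normal vector divided by an independent $|N(0,1)|$, and (b) holds.

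Under (c), condition on $y_2,\dots,y_m$. By (2) and Theorem 2, $\beta_1$ is standard Cauchy. Thus (c)⇒(b), and (b)⇒(a) is trivial.

For the converses, define
$$g_B(s)=e_1'L(Y+sxe_1')\,x,\qquad B=(Y,x).$$
Let $\mathbb H^\pm$ be the upper and lower half-planes. For a measurable real function $g$ and $z=a+ib\in\mathbb H^+$, put
$$\mathcal I_g(z)=\frac1\pi\int_{\mathbb R}\frac{b^3\,ds}{|s-z|^4\,|1-(s-z)g(s)|^2}.$$
Since $|1-(s-z)g(s)|\ge b/|s-z|$, this is continuous in $z$ by dominated convergence. Call $g$ *balanced* if $\mathcal I_g\equiv1/2$.

**Lemma 1.** *Under (a), $g_B$ is balanced for almost every $B$.*

*Proof.* For $\xi\in\mathbb R^n\setminus\{0\}$, let $E=B(\xi^\perp)$ and define $\phi_B(\xi)\in\mathbb R^n$ by
$$\pi_EB=B\,(I-\phi_B(\xi)\xi').$$
Then $\xi'\phi_B(\xi)=1$, and $\phi_B$ is homogeneous of degree $-1$. For invertible $C$ and orthogonal $O$, the definition gives
$$\phi_{BC'^{-1}}(\xi)=C'\phi_B(C\xi),\qquad 1+T(BO)=|\phi_B(Oe_n)|^2.\tag{7}$$

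For an $n\times k$ matrix $C$, put
$$\Phi_B(C)=\mathbb E_\zeta\,|C'\phi_B(C\zeta)|^{-2},\qquad\zeta\sim N_k(0,I).$$
The integrand is at most $|\zeta|^2$, because $\zeta'C'\phi_B(C\zeta)=1$. By (5), the constant in (a) is $1/n$. Hence (6), (7) and homogeneity give $\Phi_B(C)=1$ for almost every $B$ and almost every square $C$.

Now let $B$, $C=(C_1,C_2)$ and $\zeta$ be independent and standard normal, where $C_1$ has two columns. Split $\zeta$ into $\zeta^{(1)},\zeta^{(2)}$ accordingly. The vector $C_1\zeta^{(1)}$ has a density, and translation of a measurable function is continuous in measure. So
$$\phi_B(C_1\zeta^{(1)}+\varepsilon C_2\zeta^{(2)})\to\phi_B(C_1\zeta^{(1)})\quad\text{in probability}.$$
By dominated convergence, $\Phi_B((C_1,\varepsilon C_2))\to\Phi_B(C_1)$ in $L^1$. Thus $\Phi_B(C_1)=1$ almost everywhere. Since $\Phi_B(CD)=\Phi_{BC'^{-1}}(D)$, for each fixed $n\times2$ matrix $D$ of rank two we get $\Phi_B(D)=1$ for almost every $B$.

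Take $D=D_0\begin{pmatrix}b&a\\0&1\end{pmatrix}$ with $D_0=(-e_1,e_n)$. For $\xi=e_n-se_1$, the space $E$ is the image of $Y+sxe_1'$. Comparing the coefficients of $y_1$ in the two expressions for $\pi_Ex$, and using $\xi'\phi_B(\xi)=1$, we find
$$D_0'\phi_B(\xi)=(g_B(s),\,1-sg_B(s))'.$$
With $s=a+b\zeta_1/\zeta_2$, the integrand of $\Phi_B(D)$ is therefore
$$\frac{|\zeta|^2\,b^2}{|s-z|^2\,|1-(s-z)g_B(s)|^2}.$$
Here $s$ has density $b/(\pi|s-z|^2)$ and is independent of $|\zeta|^2$. So $\Phi_B(D)=2\mathcal I_{g_B}(z)$. Use a countable dense set of $z$ and continuity. ∎

**Lemma 2.** *Let $g$ be balanced.*

*(α) If $s$ is standard Cauchy, then $|(1+s^2)g(s)-s|$ is distributed as $|s|$.*

*(β) If $g$ is rational, then its poles are real and simple, with residues in $(0,1]$.*

*Proof.* Put $\rho(s)=s-1/g(s)\in\mathbb R\cup\{\infty\}$ and $k_z(s)=(s-z)/(s-\bar z)$. For non-real $z,\tau$, put
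$$K(z,\tau)=\int_{\mathbb R}\frac{ds}{(\rho(s)-z)(s-\tau)^2}.$$
Using $1/k_z(\rho)=1+2ib/(\rho-z)$ and $\int(s-\bar z)^{-2}ds=0$, we obtain
$$\mathcal I_g(z)=\int\frac{|k_z(s)-k_z(\rho(s))|^2}{4}\,\frac{b\,ds}{\pi|s-z|^2}=\frac12+\frac{b^2}\pi\,\mathrm{Im}\,K(z,\bar z).$$
So $K(z,\bar z)$ is real, that is, $K(z,\bar z)=K(\bar z,z)$. A holomorphic function on $\mathbb H^+\times\mathbb H^-$ that vanishes for $\tau=\bar z$ is zero. Hence
$$K(z,\tau)=K(\tau,z),\qquad z\in\mathbb H^+,\ \tau\in\mathbb H^-.\tag{8}$$

(α) Identity (8) says that $\int f_2(\rho)f_1'\,ds=\int f_1(\rho)f_2'\,ds$ for $f_1(s)=1/(s-\tau)$ and $f_2(s)=1/(s-z)$. This relation is bilinear, can be differentiated in $z$ and $\tau$, and also holds when either function is replaced by a constant. So it holds for $f_1=k_i^j$ and $f_2=k_i^{-j}$, for every $j\ge1$.

Write $k_i(s)/k_i(\rho(s))=e^{i\psi}$ with $|\psi|\le\pi$. Since $k_i'/k_i=2i/(1+s^2)$, the relation becomes $\mathbb E\cos j\psi=0$. Thus $|\psi|$ is uniform on $[0,\pi]$. Finally, $h=(1+s^2)g-s$ satisfies
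$$1+h^2=(1+s^2)\,|1-(s-i)g|^2=1/\sin^2(\psi/2),$$
so $|h|=|\cot(\psi/2)|$, which has the required law.

(β) The claim is clear if $\rho$ is constant, so assume it is not. Let $\mathcal C$ be the finite set made of $\infty$, $\rho(\infty)$ and the critical values of $\rho$. For $z\in\mathbb H^+\setminus\mathcal C$ and $\tau\in\mathbb H^-\setminus\mathcal C$, the residue theorem gives
$$K(z,\tau)=\sum_{s\in\mathbb H^+,\,\rho(s)=z}\frac{2\pi i}{\rho'(s)(s-\tau)^2},\qquad K(\tau,z)=\sum_{s\in\mathbb H^-,\,\rho(s)=\tau}\frac{-2\pi i}{\rho'(s)(s-z)^2}.$$

Suppose that $\rho$ maps some point of $\mathbb H^+$ into $\mathbb H^+$. By conjugation, the second sum is non-empty for $\tau$ near some $\tau_0$. It runs there over distinct local inverses $s_1(\tau),\dots,s_l(\tau)$ of $\rho$.

Fix $z\in\mathbb H^+$ with $z,\rho(z)\notin\mathcal C$. Join $s_1(\tau_0)$ to $z$ by a path that avoids $\rho^{-1}(\mathcal C)$, and continue all the $s_j$ along its image under $\rho$. They remain distinct, so exactly one of them ends at $z$. The continued second sum therefore has a double pole at $\tau=\rho(z)$.

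By (8), it still equals the first sum, which is a rational function of $\tau$. So $\rho(z)$ is a pole of the first sum, which means that $\rho(z)\in\mathbb H^+$ and $\rho(\rho(z))=z$. Hence $\rho$ is a Möbius involution of $\mathbb H^+$, and it is not the identity because $g$ is finite. It has a fixed point $z_0=a_0+ib_0\in\mathbb H^+$ with $\rho'(z_0)=-1$. Then $K(z_0,\bar z_0)=\pi i/(2b_0^2)$ is not real, a contradiction.

Thus $\mathrm{Im}\,\rho\le0$ on $\mathbb H^+$, that is, $\mathrm{Im}(1/g(s))\ge\mathrm{Im}\,s$. So $\mathrm{Im}\,g<0$ and $|g(s)|\le1/\mathrm{Im}\,s$ on $\mathbb H^+$. Since $g$ is real and rational, (β) follows. ∎

To prove (a)⇒(b), rotate the pair $(y_1,x)$ by an independent uniform angle $\theta$. This preserves the law of $B$. With $s=\tan\theta$, the new value of $\beta_1$ is
$$e_1'L(Y+sxe_1')(x-sy_1)=(1+s^2)g_B(s)-s.$$
By Lemmas 1 and 2(α), $|\beta_1|$ has the required law.

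### A.3 Proof of Theorem 3: from lines to alternating forms

Assume (a), with $L$ rational. We use two elementary facts.

**(F1)** If $D\neq0$, and $a'Dx=0$ implies $a'\tilde Dx=0$, then $\tilde D$ is a multiple of $D$. To see this, reduce $D$ to $\mathrm{diag}(I_l,0)$. Then test the pairs $(e_i,e_j)$ with $D_{ij}=0$ and the pairs $(e_1+e_i,e_1-e_i)$ with $1<i\le l$.

**(F2)** An irreducible real polynomial divides every polynomial that vanishes on an open piece of its smooth real zero set. Indeed, the resultant in a suitable variable vanishes on an open set.

*Step 1: the denominator.* Write $L=P/Q$ in lowest terms, with $P$ a polynomial matrix. Relation (1) extends to complex $A$ and shows that $Q(YA)$ is a constant multiple of $Q(Y)$. The group $GL_m(\mathbb C)$ is connected, so the same holds for every irreducible complex factor $f$ of $Q$. The multiplier is a polynomial character, so
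$$f(YA)=(\det A)^df(Y)\quad\text{for some }d\ge1.$$

No such $f$ divides the first row of $P$, since by permuting the columns of $Y$ it would divide every row. Hence $e_1'P(Y)x$ and $Q(Y)$ are coprime. They remain so after the substitution $Y\mapsto Y+sxe_1'$, which is an automorphism of $\mathbb C[Y,x,s]$. Their resultant in $s$ is then non-zero, so no cancellation occurs in $g_B$ for almost every $B$. Lemmas 1 and 2(β), together with (1), give the following.

**(R)** For each $a\ne0$ and almost every real $(Y,x)$, the roots of $s\mapsto Q(Y+sxa')$ are real and simple. At each of them, $a'Px/a'(\nabla Q)x\in(0,1]$.

Consequently $Q$ has no repeated factor. Each factor $f$ shares roots with its conjugate on almost every such line, so we may take $f$ real. By Hurwitz's theorem, on *every* real line $Y+sxa'$ either $f$ vanishes identically or all its roots are real.

*Step 2: tangent lines.* Suppose that $f(Y)=0$, $\nabla f(Y)\ne0$ and $a'\nabla f(Y)x=0$. We claim that $f(Y+sxa')\equiv0$. Otherwise it equals $cs^k+O(s^{k+1})$, with $c\neq0$ and $k\ge2$. Choose a real direction $H$ in which $f$ has derivative $c$. Then, as $\varepsilon\to0$,
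$$\varepsilon^{-k}f(Y+\varepsilon^kH+\varepsilon sxa')\to c(1+s^k).$$
The limit has non-real roots, which contradicts Step 1.

*Step 3: $d=1$.* By (R), $f$ has a smooth real zero. Multiplying it on the right by a suitable $A$, we may assume that no row of $\nabla f$ vanishes there. After a generic change of basis of $\mathbb R^p$, all the derivatives $\partial f/\partial Y_{1k}$ are non-zero at this point, and $f$ has degree $d$ in $Y_{11}$. Nearby, the zero set is a graph $Y_{11}=h$, with $h$ analytic in the other entries.

Changes of a single column, or of a single row, have rank one. So by Step 2 the zero set is locally flat when only one column varies, and also when only the first row varies. Hence $h$ is affine in each $Y_{i1}$ and in each $Y_{1k}$.

For $i,k>1$, put $u=Y_{1k}$ and $v=Y_{ik}$, and fix the other arguments. Then $h=\alpha(v)u+\gamma(v)$ with $\alpha\ne0$. Its level curves $u=(c-\gamma(v))/\alpha(v)$ involve only column $k$, so they are straight. This holds for an interval of values of $c$, so $1/\alpha$ and $\gamma/\alpha$ are affine. Thus $h$ is a ratio of affine functions in each variable separately.

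Such a function is rational, by induction on the number of variables. Indeed, if $h$ depends on $v$, invariance of the cross ratio expresses it rationally in terms of $v$ and its restrictions to three fixed values of $v$. Write $h=h_1/h_2$. By (F2), $f$ divides $h_2Y_{11}-h_1$, so $d=1$.

Therefore $Q=\omega_1\cdots\omega_r$, a product of pairwise non-proportional real alternating forms.

*Step 4: the residues are constant.* Let $\mathcal H_j$ be the set of real $Y$ with $\omega_j=0$ and $\nabla Q\ne0$. By (R), it is a non-empty smooth hypersurface. Take $Y\in\mathcal H_j$ with $a'(\nabla Q)x\neq0$, and approximate the line $Y+sxa'$ by lines on which (R) holds. The simple root at $s=0$ persists, so $a'Px/a'(\nabla Q)x\in[0,1]$ at $Y$. By continuity, $|a'Px|\le|a'(\nabla Q)x|$ for all $a$ and $x$. So (F1) gives
$$P=w\,\nabla Q\quad\text{on }\mathcal H_j,$$
for a smooth function $w$ with values in $[0,1]$.

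Let $xa'$ be tangent to $\mathcal H_j$ at $Y$. By Step 2, $\omega_j$ vanishes on the line $Y+sxa'$. Pick an entry of $\nabla\omega_j$ that is non-zero at $Y$. Along the line, $w$ is a polynomial divided by the product of this entry and the $\omega_k$, $k\ne j$. Alternating forms are affine on all lines with a rank one direction, and hence so are their partial derivatives. So $w$ is a rational function of $s$ with no non-real poles, and it is bounded on $\mathbb R$. It is therefore constant.

By (F1), these directions span the tangent space of $\mathcal H_j$. So $w$ equals a constant $w_j\in[0,1]$ on an open piece of $\mathcal H_j$, and by (F2) $\omega_j$ divides $P-w_j\nabla Q$.

It follows that $L-\sum w_jL_{\omega_j}$ is a polynomial. It is homogeneous of degree $-1$, so it is zero. Each $w_j$ is positive because $P/Q$ is in lowest terms, and $LY=I$ gives $\sum w_j=1$. ∎

### A.4 Proof of Corollary 1

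The law follows from Theorem 3, and the invariance of $S^\sharp$ is clear from its definition.

By the argument of Step 1, every non-zero alternating form is irreducible. So the poles and residues of $L$ determine the forms in (3), up to scalars, and their weights. Since $L=Y'W^-$, invariance under a matrix $R$ means that $L(RY)=L(Y)R^{-1}$. Hence $R$ permutes the forms up to scalars and preserves their weights.

The positive diagonal matrices form a connected group, so they fix each form up to a scalar. They act on the minors by distinct characters, so each form is a multiple of a minor. Permutations act transitively on the minors, so all minors occur with equal weights.

For the claim about power, let $\delta\ne0$ and choose $J$ with $\delta_J\ne0$. The polynomial vector $\mathrm{adj}(Y_J)\delta_J$ is non-zero and has degree $m-1$. So $L(Y)\delta$ has a pole along $\det Y_J=0$, and is almost surely non-zero. Given $Y$, the vector $L(Y)(x+t\delta)$ is normal with mean $tL(Y)\delta$. Its probability of lying in a centred ball is non-increasing in $t\ge0$ by Anderson's (1955) inequality, and tends to zero. ∎

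### A.5 Proof of Theorem 4

*Necessity.* We may take $q=2$. By Theorem 3, $L$ has the form (3). Let $\Delta^2=\det(U'W^-U)$, which is the sum of the squared $2\times2$ minors of $L(Y)U$. By (5), it has the law of the same sum for $Z_1^{-1}V_1$. By Cramer's rule, each minor of that matrix is distributed as the ratio of two independent $2\times2$ standard normal determinants, which are standard Laplace variables. Hence
$$\Pr(\Delta>t)=O(1/t).\tag{9}$$

We first show that $\nabla\omega_j$ has rank at most one at every real zero of $\omega_j$. Otherwise, by (F2), there is a zero of higher rank at which no other $\omega_k$ vanishes. Near it, and near a suitable $U$, we have $\Delta\ge c/\omega_j^2$. Then $\Pr(\Delta>t)\ge c't^{-1/2}$, against (9).

Next, normalize $\omega_j(Y_0)=1$ at some $Y_0$. Take as a basis of $\mathbb R^p$ the columns of $Y_0$, followed by a basis of $\ker\nabla\omega_j(Y_0)$. Then $\omega_j\binom IA-1$ is a linear combination of minors of $A$ of order at least two. If it is not zero, pick a minor of least order with coefficient $c\neq0$. For $A$ supported on that block $A_0$, we have $\omega_j=1+c\det A_0$. At a zero of this function, the gradient in $A_0$ has rank at least two, a contradiction. So $\omega_j(Y)=\det(R_jY)$ for some $R_j$, and $L_{\omega_j}=(R_jY)^{-1}R_j$.

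The kernels $\mathcal K_j=\ker R_j$ are distinct and have dimension $p-m$. Suppose that $\dim(\mathcal K_j+\mathcal K_k)\ge p-m+2$. Choose $Y$ and $U=(u_1,u_2)$ generically, subject to $y_1,u_2\in\mathcal K_j$ and $y_2,u_1\in\mathcal K_k$. Then $\omega_j=\omega_k=0$ at $Y$. No other $\omega_l$ vanishes there. If it did so generically, the non-zero spaces $R_l\mathcal K_j$ and $R_l\mathcal K_k$ would be the same line, forcing $\dim(\mathcal K_j+\mathcal K_k)\le p-m+1$.

Let $M_j$ and $M_k$ be the top $2\times2$ blocks of $w_j(\nabla\omega_j)U$ and $w_k(\nabla\omega_k)U$. The spaces $R_j\mathcal K_k$ and $R_k\mathcal K_j$ have dimension at least two. So at the chosen point $M_j=\mathrm{diag}(c_j,0)$ and $M_k=\mathrm{diag}(0,c_k)$, with $c_jc_k\neq0$. Nearby, the rank condition gives $\det M_j=O(|\omega_j|)$ and $\det M_k=O(|\omega_k|)$. The top minor of $L(Y)U$ is therefore
$$\det\Big(\frac{M_j}{\omega_j}+\frac{M_k}{\omega_k}+O(1)\Big)=\frac{c_jc_k+o(1)}{\omega_j\omega_k}.$$
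The gradients of $\omega_j$ and $\omega_k$ are independent there, so these two functions can serve as local coordinates. This gives $\Pr(\Delta>t)\ge c\,t^{-1}\log t$, against (9).

Thus any two of the row spaces $\mathcal R_j$ meet in dimension $m-1$. If $r\ge2$, each of them contains $\mathcal R_1\cap\mathcal R_2$ or lies in $\mathcal R_1+\mathcal R_2$. A space with only the first property and a space with only the second would meet in dimension less than $m-1$. So one of the two properties holds for all $j$.

*Sufficiency.* Replacing $R_j$ by $R_j\Sigma^{1/2}$, assume $\Sigma=I$. It is enough to show, in each of the two cases, that the law does not depend on the $R_j$.

Suppose first that the row spaces lie in a space of dimension $m+1$. We may then take $p=m+1$. Let $v_j$ span $\mathcal K_j$, so that $\phi_I$ in (7) is the function $\phi$ of Theorem 2. Write $Y=O_1\Lambda$, where $\Lambda=(Y'Y)^{1/2}$ and $(O_1,u)$ is an independent Haar orthogonal matrix. Then
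$$L(Y)L(Y)'=\Lambda^{-1}(I+bb')\Lambda^{-1},\qquad b=L(O_1)u.$$
The vector $b$ is spherical, and $1+|b|^2=|\phi(u)|^2$ by (7). By Theorem 2, the product of $(1+|b|^2)^{-1}$ and an independent $\chi^2(m+1)$ variable is $\chi^2(1)$. This fixes all the moments of the bounded variable $(1+|b|^2)^{-1}$, hence the law of $b$, and hence that of $LL'$. Given $Y$, the columns of $LU$ are iid $N_m(0,LL')$, and the claim follows.

Suppose instead that the row spaces share a subspace of dimension $m-1$. After a rotation of $\mathbb R^p$, we may take $R_j=\mathrm{diag}(I_{m-1},v_j')$. Rotate the columns of $Y$ by an orthogonal matrix that depends only on its first $m-1$ rows, so that
$$Y=\begin{pmatrix}A&0\\Z&y\end{pmatrix},\qquad U=\binom{U_0}{U_1}.$$
This leaves $W$ unchanged, and $Z,y$ remain standard normal and independent of $A$. Then
$$L(Y)U=\binom{A^{-1}U_0}{\phi(y)'(U_1-ZA^{-1}U_0)}.$$
Given $y$, the row $\phi(y)'(U_1,Z)$ is $|\phi(y)|$ times a standard normal row. By Theorem 2, $|\phi(y)|^{-2}\sim\chi^2(1)$ whatever the $v_j$ are. ∎
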